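# Optimal Risk Reduction in Decision Trees of Bounded Resource Width: Geometric Convergence in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

In this paper, we study how fast one can solve the decision tree optimization (DTO) problem of Sherali, Dalkiran, and Glickman. This nonconvex mixed-integer program selects strategic alternatives and allocates resources that lower failure probabilities and losses. Its known branch-and-bound algorithms converge in the limit, with no proven rate. For rational data, a bounded feasible region, and losses scaled to at most one, we design a branch-free algorithm that returns an exactly feasible solution and a lower bound within $\epsilon$ of its value in time $\mathrm{poly}(L,\log(1/\epsilon))\,(nk\Lambda\kappa)^{O(k)}$. Here $L$ is the input length, $n$ is the size of the tree, $k$ is the largest number of linear constraints linking a subtree to its complement, $\Lambda$ bounds the logits, and $\kappa\le1/\epsilon$ is a condition number. If each loss receives an independent random scale factor and offset, with densities at most $1/\sigma$, we prove that $\kappa$ is polynomially bounded with high probability, for all $\epsilon$ at once. For fixed $k$, such instances are thus solved with high probability in time polynomial in $L$, $\Lambda$, $1/\sigma$, and $\log(1/\epsilon)$. Without perturbation, this dependence on $\epsilon$ is impossible even for $k=1$, unless P = NP. An exponent linear in $k$ is necessary under the Exponential Time Hypothesis.

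*Subject classifications:* Programming: nonlinear: global optimization. Analysis of algorithms: smoothed complexity. Decision analysis: risk.

## 1 Introduction

This paper concerns the effort needed to find a provably best risk reduction plan for a system described by a *decision tree*. A hazard, such as a gas leak, starts at the root. At an *event-point*, a safety measure fails or succeeds at random. At a *decision-point*, the planner picks an alternative. Each *leaf* carries a loss. Before the hazard occurs, limited resources can be spent to lower the failure probabilities, through a logit relationship, and to lower the losses, through a linear one. Problem DTO minimizes the cost of the selected alternatives plus the expected loss.

Sherali, Dalkiran, and Glickman (2008, 2011) introduce this model and solve it by branch-and-bound. Their main convergence result (Proposition 12 of the 2008 report) states that the algorithm either stops at an optimum or runs forever, in which case the accumulation points along any infinite branch are optimal. It gives no bound on the effort required for a given accuracy. Sherali, Desai, and Glickman (2008) and Lunday et al. (2010) likewise prove convergence for event trees and nested event trees. Salo et al. (2022) give mixed-integer linear models for decision-dependent probabilities with finitely many actions. We know of no published complexity bound for Problem DTO.

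We replace convergence in the limit by a bound in terms of the *resource width* $k$, which is the largest number of linear constraints that link a subtree to the rest of the tree. With $M$ event-related resources, $N$ consequence-related resources, one budget, and no side constraints, we have $k\le M+N+1$. The width can also be small when there are many resources, as in a plant whose subsystems each have a few dedicated crews and share only the budget. Assume that the data are rational, the feasible region is bounded, and the losses are at most one. With $L$, $n$, and $\Lambda$ as above, we prove the following.

- Every instance is solved to a certified absolute gap $\epsilon$ in time $\mathrm{poly}(L,\log(1/\epsilon))\,(nk\Lambda\kappa)^{O(k)}$, where $\kappa\le 1/\epsilon$ measures the spread of the near-optimal solutions (Proposition 7).
- Suppose that the losses of an arbitrary instance are randomly rescaled and shifted, with densities at most $1/\sigma$. Then, with probability at least $1-\eta$, the time is $\mathrm{poly}(L,\log(1/\epsilon))\,(L\Lambda/(\sigma\eta))^{O(k)}$ for every $\epsilon$. The exact optimal alternatives are found in time $(L\Lambda/(\sigma\eta))^{O(k)}$ (Proposition 9 and Corollary 1).
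- Under standard complexity assumptions, the perturbation cannot be omitted and the exponent must grow linearly with $k$ (Proposition 10).

For related nonconvex models, the usual guarantees are polynomial in $1/\epsilon$, and hence exponential in the number of correct digits. Mauá et al. (2012) obtain such a guarantee for influence diagrams, Bienstock and Muñoz (2018) for polynomial programs of bounded treewidth with approximate feasibility, and Pham and Mai (2026) for logit pricing with a fixed number of nests. Del Pia and Khajavirad (2026) solve box-constrained quadratic programs on forests exactly, and prove strong NP-hardness at treewidth two. Du and Kearfott (1994) and Wechsung et al. (2014) show that second-order bounds control the number of boxes near a nondegenerate minimizer, although this number can be exponential in the dimension. Within the smoothed analysis framework of Spielman and Teng (2004), Beier and Vöcking (2006) obtain the closest precedent for our result. They turn pseudopolynomial algorithms for linear 0-1 problems into smoothed polynomial ones, using the gap between the best and second-best solutions. A continuous problem has no such gap. Its natural substitute is quadratic growth, which Drusvyatskiy et al. (2016) show to be generic for semi-algebraic problems.

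Euclidean quadratic growth is not adequate here. A node may be reached with exponentially small probability or not at all, and the optimal allocations need not be unique. We therefore measure distances between square roots of probabilities, in the manner of Hellinger, and show that both the bounding error and the growth of the objective are polynomially controlled in this geometry. We also restore exact feasibility without a constraint qualification.

Several of our tools are borrowed. Dynamic programming on shrinking grids goes back at least to Heidari et al. (1971), and shrinking boxes give logarithmic dependence on the accuracy in the convex setting of Hochbaum and Shanthikumar (1990). We also use the performance difference identity (Kakade and Langford (2002)), barycentric spanners (Awerbuch and Kleinberg (2008)), range reduction by probing (Ryoo and Sahinidis (1996)), and the covering argument behind the Hardy–Littlewood maximal inequality.

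Section 2 states the model and develops the bounding and range reduction schemes. Section 3 presents the algorithm and its convergence. Section 4 treats perturbed instances and lower bounds, and Section 5 concludes.

## 2 Model Formulation: Structure and Bounds

We use the following notation.

- $n$: number of nodes. The root is the first node after the initiating hazard.
- $I_e$, $K$, $\tau$: the event-points, decision-points, and leaves.
- $T_v$: the subtree rooted at node $v$.
- $J_v$, $B_v$: the alternatives available at $v\in K$, and those on the path to $v$.
- $S_{1j}$, $S_{2j}$, $S_{3j}$: the failures, successes, and alternatives on the path to leaf $j$.
- $p_i$, $l_j$, $\phi_d$: the failure probabilities, losses, and binary selection variables.
- $q_{im}$, $r_{j\nu}$: the allocations of resources $m=1,\dots,M$ and $\nu=1,\dots,N$.

The model of Sherali, Dalkiran, and Glickman is

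$$\textbf{DTO:}\quad\text{Minimize}\quad \sum_d c_d\phi_d+\sum_{j\in\tau}l_j\prod_{i\in S_{1j}}p_i\prod_{i\in S_{2j}}(1-p_i)\prod_{d\in S_{3j}}\phi_d \tag{1a}$$

subject to

$$\sum_i q_{im}\le s_m\ \ \forall m,\qquad \sum_j r_{j\nu}\le t_\nu\ \ \forall\nu,\qquad \sum_{i,m}c_{im}q_{im}+\sum_{j,\nu}d_{j\nu}r_{j\nu}\le\beta, \tag{1b}$$

$$\ln\frac{p_i}{1-p_i}=a_{i0}-\sum_m a_{im}q_{im}\ \ \forall i,\qquad l_j=b_{j0}-\sum_\nu b_{j\nu}r_{j\nu}\ \ \forall j, \tag{1c}$$

$$0<p_i^l\le p_i\le p_i^u<1\ \ \forall i,\qquad 0<l_j^l\le l_j\le l_j^u\ \ \forall j,\qquad (q,r)\in\mathscr P, \tag{1d}$$

$$\sum_{d\in J_v}\phi_d=\prod_{d\in B_v}\phi_d\ \ \forall v\in K,\qquad \phi\text{ binary}. \tag{1e}$$

Here $\mathscr P$ is a polyhedron in the nonnegative orthant, possibly described with auxiliary variables. We split multiway decisions into chains of two-way decisions, with zero cost on the new arcs, so that every node has at most two children.

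Put $x_i=\ln(p_i/(1-p_i))$ for $i\in I_e$ and $x_j=l_j$ for $j\in\tau$, with the corresponding bounds $[x_v^l,x_v^u]$. Then (1b)–(1d) is a linear system. **Throughout, we assume that this system and the costs $c_d$ are rational, that its solution set is nonempty and bounded, and that the objective is scaled so that $l_j^u\le1$ for all $j$.** Let $L$ be the encoding length, and let

$$\Lambda=\Big\lceil 1+\max_{i\in I_e}\big(|x_i^l|+|x_i^u|\big)\Big\rceil ,$$

with $\Lambda=1$ if $I_e=\varnothing$. Each logit interval has length at most $\Lambda-1$, and $p_i,\,1-p_i\ge e^{-\Lambda}$.

**Remark 1.** If all probability bounds lie in $[2^{-b},1-2^{-b}]$, then $\Lambda\le2b+2$. Polynomial dependence on $\Lambda$ therefore permits exponentially rare failures. Our tolerances are absolute. When $c\ge0$, the optimal value is at least $\min_j l_j^l$, so a relative tolerance adds only $O(L)$ to $\log(1/\epsilon)$. $\square$

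Next, add slack variables and attach every continuous variable to a node. The $x$-, $q$-, and $r$-variables belong to their own nodes, a slack belongs to a node holding another variable of its row, and the auxiliary variables may be placed anywhere. Variables fixed at zero and vacuous rows may be deleted from the system. Letting $y_v$ collect the variables at $v$, we write the solution set as

$$Y=\Big\{y:\ \sum_v A_vy_v=\bar b,\ \ y_v\in Y_v\ \ \forall v\Big\}, \tag{2}$$

where $Y_v$ imposes only bounds on single variables. A row *crosses* $v$ if it involves variables both inside and outside $T_v$. The *resource width* $k$ is the largest number of rows crossing any node, taken to be at least one.

### 2.1 Distances and Boxes

A *point* $z$ consists of values $x_v\in[x_v^l,x_v^u]$ and one chosen alternative at every decision-point, whether or not that node is reached. We set $\phi_d=1$ when $d$ and all the alternatives above it are chosen. This produces exactly the solutions of (1e). A *solution* is a point together with a vector $y\in Y$ having the same $x$-values.

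For a child $w$ of $v$, let $\omega_w$ be the probability of moving from $v$ to $w$. It equals $p_v$ or $1-p_v$ at an event-point, and 1 or 0 at a decision-point. Define $\pi_{\rm root}=1$, $\pi_w=\pi_v\omega_w$, and $u_v=\sqrt{\pi_v}$. The objective becomes

$$F(z)=\sum_d c_d\phi_d+\sum_{j\in\tau}\pi_jl_j .$$

Primes and other marks on $z$ carry over to these quantities. Let $F^*$ be the optimal value, and let $\mathcal S(t)$ be the set of solutions with $F\le F^*+t$. Define

$$\mathrm{dist}(z,z')=\max_{j\in\tau}\ \max\Big\{\big|\sqrt{\pi_j}-\sqrt{\pi_j'}\big|,\ \big|\sqrt{\pi_jl_j}-\sqrt{\pi_j'l_j'}\big|\Big\}.$$

With diameters taken in this distance, the *condition number* at accuracy $\epsilon\in(0,1)$ is

$$\kappa(\epsilon)=\max\Big\{1,\ \sup_{t\ge\epsilon}\frac{[\operatorname{diam}\mathcal S(t)]^2}{t}\Big\}. \tag{3}$$

Since $\mathrm{dist}\le1$, we always have $\kappa(\epsilon)\le1/\epsilon$.

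We also need a local distance. Let $h_j(z,z')=|l_j-l_j'|$ at a leaf. At any other node, let $h_v(z,z')=\max_w|\sqrt{\omega_w}-\sqrt{\omega'_w}|$, where $w$ ranges over the children of $v$. Each $h_v$ depends only on the value or choice at $v$, is at most one, and satisfies the triangle inequality.

**Proposition 1.** For any points $z,z'$ and any node $v$:

(a) $|u_v-u_v'|\le\sum_{a}u_a'h_a(z,z')$, where $a$ ranges over the strict ancestors of $v$;

(b) $u_v'h_v(z,z')\le4\sqrt n\ \mathrm{dist}(z,z')$.

**Proof.** For a child $w$ of $v$,

$$u_w-u_w'=\sqrt{\omega_w}\,(u_v-u_v')+u_v'\big(\sqrt{\omega_w}-\sqrt{\omega_w'}\big). \tag{4}$$

Part (a) follows by induction from the root.

For (b), note that $u_v$ is the Euclidean norm of $(u_j)_{j\in\tau\cap T_v}$. Hence $|u_v-u_v'|\le\sqrt n\,\mathrm{dist}(z,z')$ at every node, and (4) gives (b) at the non-leaf nodes. At a leaf, the identity (4) with $l_j$ in place of $\omega_w$ gives $u_j'|\sqrt{l_j}-\sqrt{l_j'}|\le2\,\mathrm{dist}(z,z')$. Finally, $|l_j-l_j'|\le2|\sqrt{l_j}-\sqrt{l_j'}|$. $\square$

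A *box* $\Omega$ restricts each $x_v$ to a closed subinterval, of length $\Delta_v$, and each decision-point to a nonempty set of alternatives. Given a reference point $z^\circ$, not necessarily in $\Omega$, put

$$H_v=\max_{z\in\Omega}h_v(z,z^\circ),\qquad \mathrm{rad}(\Omega,z^\circ)=\max_v u_v^\circ H_v .$$

We call $(\Omega,z^\circ,R)$ a *frame* if its data are rational, $0<R\le1$, and $\mathrm{rad}(\Omega,z^\circ)\le R$. Replacing $\Omega$ by a rational sub-box gives another frame. In a frame, Proposition 1(a) and $H_v\le1$ yield

$$|u_v-u_v^\circ|\le(n-1)R\quad\text{and}\quad u_vH_v\le nR,\qquad\forall z\in\Omega,\ \forall v. \tag{5}$$

Two points of $\Omega$ are *$\theta$-close at $v$* if $|x_v-x_v'|\le\theta\Delta_v$ or, for $v\in K$, if they make the same choice there. They are *$\theta$-close* if this holds at every node. Write $p(x)=e^x/(1+e^x)$ and $\chi(x)=\sqrt{p(x)(1-p(x))}$, so that $dp/dx=\chi^2$.

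**Proposition 2.** Consider a frame.

(a) If $i\in I_e$ and $x$ lies between $x_i^\circ$ and a value allowed by $\Omega$, then

$$|\chi(x)-\chi(x_i^\circ)|\le2H_i\quad\text{and}\quad\chi(x_i^\circ)\,|x-x_i^\circ|\le4\Lambda H_i .$$

(b) If $z,z'\in\Omega$ are $\theta$-close at $v$, then $h_v(z,z')\le5\Lambda\theta H_v$.

**Proof.** Let $\mu_1=\sqrt{p}$ and $\mu_2=\sqrt{1-p}$, and mark values at $x_i^\circ$ by a circle. Both functions are monotone, so $|\mu_e(x)-\mu_e^\circ|\le H_i$ for $e=1,2$. Since $\chi=\mu_1\mu_2$, the first inequality follows.

Put $\lambda_e=|\ln\mu_e(x)-\ln\mu_e^\circ|$, which is at most $|x-x_i^\circ|/2\le\Lambda-1$. Then

$$H_i\ \ge\ \mu_e^\circ\big(1-\exp(-\lambda_e)\big)\ \ge\ \frac{\mu_e^\circ\lambda_e}{1+\lambda_e}\ \ge\ \frac{\chi^\circ\lambda_e}{\Lambda}.$$

Because $x=2\ln\mu_1-2\ln\mu_2$, we have $|x-x_i^\circ|\le2(\lambda_1+\lambda_2)$. This completes (a).

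At an event-point, (a) gives $\chi^\circ\Delta_i\le8\Lambda H_i$. Hence $\chi(x)\Delta_i\le10\Lambda H_i$ throughout the interval. Since $|d\mu_e/dx|\le\chi/2$, part (b) follows for this node. At a leaf it follows from $\Delta_j\le2H_j$, and at a decision-point it is trivial. $\square$

### 2.2 Second-Order Expansion of the Risk

Fix a frame. Let $V_v\in[0,1]$ be the expected loss from node $v$ onward under $z^\circ$. Thus $V_j=l_j^\circ$ at a leaf, and $V_v=\sum_w\omega_w^\circ V_w$ elsewhere. Define

$$e_j(z)=l_j-l_j^\circ\quad(j\in\tau),\qquad e_v(z)=\sum_w\omega_wV_w-V_v\quad(v\notin\tau).$$

The sum $\sum_v\pi_ve_v(z)$ telescopes to $\sum_j\pi_jl_j-V_{\rm root}$. This is the performance difference identity. At an event-point, $e_i=D_i(p_i-p_i^\circ)$, where $D_i\in[-1,1]$ is the $V$-value of the failure child minus that of the success child.

Choose dyadic numbers $g_i$ and $g_j$, having $O(\log(2\Lambda/R))$ bits, within $R^2/\Lambda$ of $\pi_i^\circ D_i\chi(x_i^\circ)^2$ and $\pi_j^\circ$, respectively. Put

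$$\ell(x)=\sum_{v\in I_e\cup\tau}g_vx_v,\qquad G_v(u,z)=u^2e_v(z)-g_v(x_v-x_v^\circ),\qquad G(z)=\sum_vG_v(u_v,z),$$

where the $g_v$-term is omitted for $v\in K$. We obtain the exact expansion

$$F(z)=V_{\rm root}-\ell(x^\circ)+\sum_dc_d\phi_d+\ell(x)+G(z). \tag{6}$$

The next result shows that $G$ is of order $R^2$, however small the probabilities $\pi_v^\circ$ may be. Let $\Gamma=200\,n^4\Lambda R^2$.

**Proposition 3.** Let $z,z'\in\Omega$ be $\theta$-close, and let $u,u'\ge0$ lie within $2nR$ of $u_v^\circ$. Then

$$|G_v(u,z)-G_v(u',z')|\le12nR\,|u-u'|+122\,n^2\Lambda\theta R^2. \tag{7}$$

Moreover, $|G(z)|\le\Gamma$ and $|G(z)-G(z')|\le\theta\Gamma$.

**Proof.** Write $G_v(u,z)=(u^2-\pi_v^\circ)e_v(z)+W_v(z)$, where $W_v(z)=G_v(u_v^\circ,z)$. We first show that

$$|W_v(z)|\le21\Lambda R^2\quad\text{and}\quad|W_v(z)-W_v(z')|\le42\Lambda\theta R^2. \tag{8}$$

At a decision-point, $H_v\in\{0,1\}$ and $|e_v|\le H_v$. Thus $|W_v|\le\pi_v^\circ H_v^2\le R^2$, and $W_v(z)=W_v(z')$. At a leaf, $W_j=(\pi_j^\circ-g_j)(l_j-l_j^\circ)$, and (8) is immediate.

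At an event-point, $W_i$ is a function of $x_i$ that vanishes at $x_i^\circ$. On the range covered by Proposition 2(a),

$$\Big|\frac{dW_i}{dx_i}\Big|\le\pi_i^\circ\big|\chi^2-(\chi^\circ)^2\big|+\frac{R^2}{\Lambda}\le4\pi_i^\circ H_i(\chi^\circ+H_i)+\frac{R^2}{\Lambda}.$$

Let $\bar\Delta$ be the maximum of $|x_i-x_i^\circ|$ over $\Omega$. Then $\bar\Delta\le\Lambda$ and $\chi^\circ\bar\Delta\le4\Lambda H_i$. Hence $\bar\Delta$ times the above bound is at most $20\Lambda\pi_i^\circ H_i^2+R^2\le21\Lambda R^2$. Since $\Delta_i\le2\bar\Delta$, this proves (8).

At every node, $|e_v(z)|\le2H_v$. By Proposition 2(b), also $|e_v(z)-e_v(z')|\le2h_v(z,z')\le10\Lambda\theta H_v$. From $u_v^\circ H_v\le R$ and $H_v\le1$, we get

$$|u^2-\pi_v^\circ|\,H_v\le2nR\,(2R+2nR)\le8n^2R^2,\qquad|u^2-u'^2|\,H_v\le6nR\,|u-u'|,$$

and the first bound also holds for $u'$. Together with (8), these give (7), as well as $|G_v(u,z)|\le37n^2\Lambda R^2$. Summing the latter bound, which applies by (5), gives $|G(z)|\le\Gamma$.

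Finally, Propositions 1(a) and 2(b) and (5) give $|u_v-u_v'|\le5n^2\Lambda\theta R$. Summing (7) then yields $|G(z)-G(z')|\le182\,n^4\Lambda\theta R^2\le\theta\Gamma$. $\square$

### 2.3 Local Representation of the Constraints

The linear term in (6) can vary by much more than $R^2$, so we move it into the constraints. Let $Y(\Omega)$ be $Y$ with the bounds of $\Omega$ imposed. Suppose that it is nonempty, and let $\ell_{\min}$ be the minimum of $\ell$ over it. Attach a new variable $x_0$ to the root, and add

$$\ell(x)-x_0=\ell_{\min},\qquad0\le x_0\le\Delta_0\equiv2\Gamma. \tag{9}$$

Call the resulting polytope $Y'$, with data $A_v'$ and $Y_v'$ as in (2). At most $k+1$ of its rows cross any node.

Every best solution in $\Omega$ satisfies (9) for a suitable $x_0$. Otherwise, keeping its choices and replacing its continuous part by a minimizer of $\ell$ would lower (6), because $|G|\le\Gamma$. On $Y'$, the objective $F$ equals

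$$\Phi(z,x_0)=C_0+\sum_dc_d\phi_d+x_0+G(z),\qquad C_0=V_{\rm root}-\ell(x^\circ)+\ell_{\min}. \tag{10}$$

Fix a vertex $\bar y$ of $Y'$, and define

$$X_v(y)=\sum_{a\in T_v}A_a'(y_a-\bar y_a),\qquad\mathcal D_v=\{X_v(y)-X_v(y'):\ y,y'\in Y'\}.$$

For $y\in Y'$, the vector $X_v(y)$ belongs to $\mathcal D_v$ and vanishes in every row that does not cross $v$. Hence $\mathcal D_v$ spans a space of dimension $k_v\le k+1$, and $k_{\rm root}=0$.

We compute a matrix $E_v$ whose $k_v$ columns are linearly independent members of $\mathcal D_v$, such that

$$\mathcal D_v\subseteq E_v[-2,2]^{k_v}. \tag{11}$$

This is a barycentric spanner, and the method of Awerbuch and Kleinberg (2008) finds it in polynomial time as follows. First build a basis by optimizing over $\mathcal D_v$ along directions orthogonal to the columns already found. Then, while some member of $\mathcal D_v$ has a coordinate exceeding 2 in absolute value, exchange it for the corresponding column. Each search is a linear program over $Y'\times Y'$, which we solve at a vertex, so all columns have polynomial encoding length. Each exchange more than doubles the volume they span. There are therefore polynomially many exchanges.

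For each node $v$, let $Z_v$ be the polyhedron of tuples $(y_v,\alpha_v,(\alpha_w')_{w})$, with $w$ ranging over the children of $v$, that satisfy

$$y_v\in Y_v',\quad\alpha_v\in[-2,2]^{k_v},\quad\alpha_w'\in[-2,2]^{k_w},\quad E_v\alpha_v=A_v'(y_v-\bar y_v)+\sum_wE_w\alpha_w'. \tag{12}$$

A *selection* is a member of $\prod_vZ_v$. Its *mismatch* is the vector $(\alpha_w-\alpha_w')_{w\ne\rm root}$.

**Proposition 4.** The $y$-parts of the selections with zero mismatch are exactly the members of $Y'$. Moreover, given a rational selection whose mismatch has 1-norm at most $\theta$, one can find in polynomial time a member of $Y'$ in which each $x_v$, including $x_0$, differs from its given value by at most $\theta\Delta_v$.

**Proof.** By (11), any $y\in Y'$ lifts to a selection with $E_w\alpha_w=E_w\alpha_w'=X_w(y)$. Conversely, if the mismatch is zero, then (12) gives $E_v\alpha_v=X_v(y)$ by induction from the leaves. At the root this reads $X_{\rm root}(y)=0$, so $y\in Y'$.

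Now consider the $t$-th column of $E_w$. It equals $X_w(y^1)-X_w(y^2)$ for known $y^1,y^2\in Y'$. Use the lift of $y^1$ at the nodes of $T_w$, and the lift of $y^2$ at all other nodes. The mismatch of this selection is exactly the unit vector indexed by $(w,t)$. Interchanging $y^1$ and $y^2$ gives its negative.

Let the given mismatch have entries $\varrho_{wt}$ and 1-norm $\varrho\le\theta$. Give weight $1/(1+\varrho)$ to the given selection. For each $(w,t)$, give weight $|\varrho_{wt}|/(1+\varrho)$ to the selection just constructed whose sign is opposite to that of $\varrho_{wt}$. This convex combination is a selection with zero mismatch. All of its constituents have $x_v$ in the same interval of length $\Delta_v$, so $x_v$ moves by at most $\varrho\Delta_v$. $\square$

### 2.4 Bounding Scheme: Procedure DP

The input is a frame and a precision $\delta$, where $1/\delta$ is a positive integer. Set

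$$\theta=\frac{\delta}{1600\,n^4\Lambda},\qquad\zeta=\frac{\theta}{n(k+1)},\qquad\text{so that}\quad8\theta\Gamma=\delta R^2.$$

**Procedure DP:**

**Step 1:** If $Y(\Omega)$ is empty, report this and stop. Otherwise, construct the polyhedra $Z_v$.

**Step 2:** Cut the interval of each $x_v$, including $x_0$, into $1/\theta$ equal closed pieces. Cut each $[-2,2]^{k_v}$ into closed cubes of side $\zeta$. At each node, consider every combination of pieces and cubes for the $x$-, $\alpha$-, and $\alpha'$-variables of its tuple. Use linear programming to find a *representative* of that combination in $Z_v$, if one exists. Call a selection of representatives *compatible* if $\alpha_w$ and $\alpha_w'$ are assigned the same cube for every $w\ne$ root.

**Step 3:** Given representatives and choices, define $\tilde u_{\rm root}=1$. For a child $w$ of $v$, let $\tilde u_w$ be a nonnegative multiple of $\theta R$ within $\theta R$ of $\tilde u_v\sqrt{\omega_w}$, computed by a fixed rule. Obtain $\tilde\Phi$ from (10) by replacing each $u_v$ with $\tilde u_v$, and by evaluating $C_0$ and each $G_v(\tilde u_v,z)$ to within $\theta R^2$, again by a fixed rule. Minimize $\tilde\Phi$ over the compatible selections and the choices allowed by $\Omega$. Let $\tilde\Phi^*$ be the minimum.

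**Step 4:** Apply Proposition 4 to a minimizer, keeping its choices. Return the resulting solution $z$ and the number $U=\tilde\Phi^*+4\theta\Gamma$.

**Proposition 5.** Suppose that $\Omega$ contains a solution, and let $F^*_\Omega$ be the least value of such a solution. Then Procedure DP returns a solution $z$ in $\Omega$ with

$$F(z)\le U\le F_\Omega^*+\delta R^2. \tag{13}$$

Its running time is $(nk\Lambda/\delta)^{O(k)}$ times a polynomial in the encoding length of the instance and the frame.

**Proof.** Induction from the root gives $|\tilde u_v-u_v|\le n\theta R$. Hence $|\tilde u_v-u_v^\circ|\le2nR$ by (5). Applying (7) with identical points gives

$$|\tilde\Phi-\Phi|\le12n^3\theta R^2+(n+1)\theta R^2\le\theta\Gamma .$$

By Proposition 3, moving to a $\theta$-close point while changing $x_0$ by at most $\theta\Delta_0$ changes $\Phi$ by at most $3\theta\Gamma$.

Lift a best solution in $\Omega$ to a selection with zero mismatch. Choose pieces and cubes containing it, using the same cube for $\alpha_w$ and $\alpha_w'$. Their representatives exist and are compatible. Hence $\tilde\Phi^*\le F_\Omega^*+4\theta\Gamma$, which is the second inequality in (13).

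Any compatible selection has a mismatch of 1-norm at most $n(k+1)\zeta=\theta$. Thus Step 4 is valid. Since $F=\Phi$ on $Y'$, its output satisfies $F(z)\le\tilde\Phi^*+4\theta\Gamma=U$.

It remains to carry out Step 3. Let the state of node $v$ consist of $\tilde u_v$, the cube of $\alpha_v$, and one bit recording whether all alternatives above $v$ are chosen. The state, the representative at $v$, and the choice at $v$ determine both the contribution of $v$ to $\tilde\Phi$ and the states of its children. We can therefore generate the states from the root down, and then minimize by backward recursion. Each node has at most $4n/\theta+1$ values of $\tilde u_v$, at most $(4/\zeta)^{k+1}$ cubes, and at most $\theta^{-2}(4/\zeta)^{3(k+1)}$ combinations in Step 2. All linear programs have polynomial size, and all exponentials and square roots are needed to only polynomially many bits. $\square$

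### 2.5 Range Reduction

Suppose that the box of a frame contains every optimal solution. Let $(\hat z,\hat U)$ be the output of Procedure DP for this frame.

A *slice* at $v$ is the sub-box obtained by restricting $x_v$ to one of $1/\delta$ equal closed pieces of its interval or, for $v\in K$, by fixing one allowed alternative. Apply Procedure DP to each slice, with the same $z^\circ$, $R$, and $\delta$. *Retain* a slice if it contains a solution and its output satisfies $U\le\hat U+\delta R^2$. Let $\hat\Omega$ be the box that, at each node, allows the retained alternatives or the smallest interval containing the retained pieces.

**Proposition 6.** The box $\hat\Omega$ contains every optimal solution, and

$$\mathrm{rad}(\hat\Omega,\hat z)\le4\sqrt n\ \operatorname{diam}\mathcal S(2\delta R^2)+5n\Lambda\delta R. \tag{14}$$

**Proof.** By (13), we have $F^*\le F(\hat z)\le\hat U\le F^*+\delta R^2$. A slice containing an optimal solution has $U\le F^*+\delta R^2\le\hat U+\delta R^2$, and is therefore retained. This proves the first claim. Also, $\hat z$ and the solutions returned for the retained slices all belong to $\mathcal S(2\delta R^2)$.

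Fix a node $v$. By monotonicity, the maximum of $h_v(\cdot,\hat z)$ over $\hat\Omega$ occurs at an end-point of the interval or at a retained alternative. It thus equals $h_v(z,\hat z)$ for a point $z$ of a retained slice at $v$. Let $z'$ be the solution returned for that slice. As points of $\Omega$, $z$ and $z'$ are $\delta$-close at $v$. Propositions 1(b) and 2(b) give

$$\hat u_vh_v(z,\hat z)\le\hat u_vh_v(z',\hat z)+\hat u_vh_v(z,z')\le4\sqrt n\ \mathrm{dist}(z',\hat z)+5\Lambda\delta\,\hat u_vH_v .$$

Since $\hat z\in\Omega$, we have $\hat u_vH_v\le nR$ by (5), and (14) follows. $\square$

## 3 Global Optimization Algorithm

The algorithm maintains a single frame. At each stage, it either halves $R$ or halves $\delta$. Only the latter enlarges the grids of Procedure DP, so the key issue is how small $\delta$ can become. The algorithm does not need to know the condition number.

### 3.1 Range Reduction Algorithm R for Problem DTO

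**Step 0: Initialization.** Let $\Omega$ be the box of all points, and let $z^\circ$ be a corner of it. Set $R=1$, $\delta=1$, and $s=0$.

**Step 1: Bounding Step.** Apply Procedure DP to $(\Omega,z^\circ,R)$ to obtain $(\hat z,\hat U)$. Set $LB=\hat U-\delta R^2$.

**Step 2: Termination Check.** If $\delta R^2\le\epsilon$, return $\hat z$ and $LB$.

**Step 3: Range Reduction Step.** Construct $\hat\Omega$ as in Section 2.5. Compute a rational number $\rho$ within $R/8$ of $\mathrm{rad}(\hat\Omega,\hat z)$.

**Step 4: Updating Step.** If $\rho\le3R/8$, replace $(\Omega,z^\circ,R)$ by $(\hat\Omega,\hat z,R/2)$. Otherwise, replace $\delta$ by $\delta/2$. Increase $s$ by one and go to Step 1.

**Proposition 7. (Main Convergence Result)** Consider any instance satisfying the assumptions of Section 2, and any rational $\epsilon\in(0,1)$. At stage $s$, Algorithm R has an exactly feasible solution $\hat z$ with

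$$LB\le F^*\le F(\hat z)\le LB+2^{-s}.$$

It stops by stage $\lceil\log_2(1/\epsilon)\rceil$ with $F(\hat z)-LB\le\epsilon$. Throughout, $\delta\ge1/(4096\,n\Lambda\kappa(\epsilon))$, and the total number of bit operations is at most

$$\mathrm{poly}\big(L,\log(1/\epsilon)\big)\cdot\big(nk\Lambda\,\kappa(\epsilon)\big)^{O(k)}, \tag{15}$$

where the degree of the polynomial is an absolute constant.

**Proof.** The initial triple is a frame because $u_v^\circ\le1$ and $H_v\le1$. Step 4 changes the triple only when $\mathrm{rad}(\hat\Omega,\hat z)\le R/2$. By Proposition 6, we therefore always have a frame whose box contains every optimal solution. Proposition 5 then gives $LB\le F^*\le F(\hat z)\le LB+\delta R^2$. Each stage divides $\delta R^2$ by 2 or by 4. This proves the claims on the gap and on the number of stages.

Write $\kappa=\kappa(\epsilon)$, and suppose that Step 3 is reached with $\delta\le1/(2048\,n\Lambda\kappa)$. Since the algorithm has not stopped, $2\delta R^2>\epsilon$. Hence (3) gives $\operatorname{diam}\mathcal S(2\delta R^2)\le\sqrt{2\kappa\delta}\,R$. By (14),

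$$\mathrm{rad}(\hat\Omega,\hat z)\le\big(4\sqrt{2n\kappa\delta}+5n\Lambda\delta\big)R\le\frac R8+\frac R8 .$$

Thus $\rho\le3R/8$, and $\delta$ is not halved. This proves the lower bound on $\delta$.

Each stage makes $O(n/\delta)$ calls to Procedure DP. At stage $s$, both $\delta$ and $R$ are powers of two that are at least $2^{-s}$. The end-points of the boxes are therefore dyadic convex combinations of the original bounds, with weights of $O(s^2+1)$ bits. The reference point enters the linear programs only through the rounded coefficients $g_v$, so its encoding length does not accumulate over the stages. All frames thus have length polynomial in $L$ and $\log(1/\epsilon)$, and Proposition 5 gives (15). $\square$

**Remark 2.** If Step 2 is omitted, then $F(\hat z)\to F^*$, so every accumulation point of the iterates is optimal. This recovers the earlier type of guarantee. For fixed $k$, the bound (15) is always polynomial in $L$, $\Lambda$, and $1/\epsilon$. It is polynomial in $\log(1/\epsilon)$ whenever $\kappa(\epsilon)$ stays bounded. We show next that this is the typical case. $\square$

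## 4 Complexity Results

### 4.1 Randomly Perturbed Instances

Take an arbitrary *base instance*, scaled so that $l_j^u\le1/2$. Replace the loss at each leaf by

$$\xi_jl_j+\gamma_j, \tag{16}$$

where all the $\xi_j\in(0,1]$ and $\gamma_j\in[0,1/2]$ are independent and have densities at most $1/\sigma$. For example, $\xi_j$ may be uniform on $[1-\sigma,1]$ and $\gamma_j$ uniform on $[0,\sigma]$, for a small $\sigma$.

The result is again an instance of Problem DTO. The map (16) is applied to $b_{j0}$, $l_j^l$, and $l_j^u$, and each $b_{j\nu}$ is multiplied by $\xi_j$. The tree, the logit model, the width, and the feasible plans $(q,r,\phi)$ are unchanged. Writing $l_j$ for the base loss, the new objective is

$$F(z)=\sum_dc_d\phi_d+\sum_j\gamma_j\,\pi_j+\sum_j\xi_j\,\pi_jl_j. \tag{17}$$

We first examine one random coefficient at a time. The idea is to apply a maximal inequality to the *logarithm* of the optimal response, so that rare outcomes cost only a logarithmic factor.

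**Proposition 8.** Let $F_0$ and $f$ be continuous functions on a nonempty compact set, where $f$ takes values in $\{0\}\cup[f_0,1]$ and $f_0>0$. Let $\Theta\ge\ln(1+1/f_0)$ and $Q>0$. Put $F_t=F_0+tf$ and $m(t)=\min F_t$. Then, for all real $t$ outside a set of measure at most $2\Theta/Q$, every pair $z,z'$ satisfies

$$\big|\sqrt{f(z)}-\sqrt{f(z')}\big|\le\sqrt{6Q}\,\Big(\sqrt{F_t(z)-m(t)}+\sqrt{F_t(z')-m(t)}\Big). \tag{18}$$

**Proof.** Let $\psi(t)$ be the value of $f$ at some minimizer of $F_t$. It is a supergradient of the concave function $m$. Hence $\psi$ is nonincreasing, and $m(t+s)-m(t)=\int_0^s\psi(t+s')\,ds'$. The function $\Psi=\ln(\psi+f_0)$ is nonincreasing, and its total decrease is at most $\Theta$.

Let $\mathcal O$ be the union of all open intervals $(t_1,t_2)$ with $\Psi(t_1)-\Psi(t_2)>Q(t_2-t_1)$. Any compact subset of $\mathcal O$ has a minimal finite cover by such intervals. This cover splits into two families of pairwise disjoint intervals, each of total length at most $\Theta/Q$. Thus $\mathcal O$ has measure at most $2\Theta/Q$. For $t\notin\mathcal O$, we have

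$$|\Psi(t')-\Psi(t)|\le Q|t'-t|,\quad\forall t', \tag{19}$$

since otherwise a slight enlargement of the interval between $t$ and $t'$ would place $t$ in $\mathcal O$.

Fix such a $t$ and any $z$. Put $a=\psi(t)+f_0$, $b=f(z)+f_0$, and $s=\ln(a/b)/Q$. By (19), $\psi(t+s')+f_0$ is at least $ae^{-Qs'}$ for $s'\ge0$, and at most $ae^{-Qs'}$ for $s'\le0$. Since $F_t(z)+sf(z)\ge m(t+s)$, we get, for either sign of $s$,

$$F_t(z)-m(t)\ \ge\ \int_0^sae^{-Qs'}ds'-sb\ =\ \frac{a-b-b\ln(a/b)}{Q}\ \ge\ \frac{(\sqrt a-\sqrt b)^2}{Q}.$$

The last step uses $\ln(a/b)\le2(\sqrt{a/b}-1)$.

If $\psi(t)\ne f(z)$, then each of these numbers is zero or at least $f_0$, and they are not both zero. Hence $\sqrt a+\sqrt b\le(1+\sqrt2)(\sqrt{\psi(t)}+\sqrt{f(z)})$. Since $a-b=\psi(t)-f(z)$ and $(1+\sqrt2)^2<6$, it follows that

$$\big|\sqrt{\psi(t)}-\sqrt{f(z)}\big|\le(1+\sqrt2)\,\big|\sqrt a-\sqrt b\big|\le\sqrt{6Q\,(F_t(z)-m(t))}.$$

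This also holds when $\psi(t)=f(z)$. The triangle inequality gives (18). $\square$

To run Algorithm R with tolerance $\epsilon$, we round each $\xi_j$ and $\gamma_j$ up to $\lceil\log_2(2/\epsilon)\rceil$ binary places. This gives a rational instance and raises every objective value by an amount in $[0,\epsilon]$. In terms of the base instance, define

$$\Theta=n\Lambda+\ln\big(2/\min_jl_j^l\big)=n\Lambda+O(L).$$

**Proposition 9. (Smoothed Complexity)** For every base instance and every $\eta\in(0,1)$, the following holds with probability at least $1-\eta$, simultaneously for all rational $\epsilon\in(0,1)$. The rounded instance satisfies

$$\kappa(\epsilon)\le\frac{288\,n\Theta}{\sigma\eta},$$

and Algorithm R stops within

$$\mathrm{poly}\big(L,\log(1/\epsilon)\big)\cdot\Big(\frac{L\Lambda}{\sigma\eta}\Big)^{O(k)}$$

bit operations. For every realization, its output is feasible and certified to be $2\epsilon$-optimal for the unrounded perturbed instance.

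**Proof.** The last claim follows from Proposition 7 and the bound on the rounding error.

Each of the at most $2n$ functions $\pi_j$ and $\pi_jl_j$ in (17) takes values in $\{0\}\cup[f_0,1]$, where $f_0=e^{-n\Lambda}\min_jl_j^l$. Also, $\ln(1+1/f_0)\le\Theta$. Let $Q=4n\Theta/(\sigma\eta)$, and let $\mathcal E$ be the event that (18) holds for each of these functions, with $F_t$ equal to the objective (17). Each such condition defines a closed set of coefficient vectors, and is thus measurable. Conditioning on all the other coefficients and applying Proposition 8 shows that it fails with probability at most $2\Theta/(Q\sigma)$. Hence $\Pr[\mathcal E]\ge1-\eta$. Note that $\mathcal E$ does not depend on $\epsilon$.

Assume $\mathcal E$, and let $t\ge\epsilon$. Two solutions that are $t$-optimal for the rounded instance are $2t$-optimal for (17). By (18), their values of $\sqrt{\pi_j}$ differ by at most $\sqrt{48Qt}$, and so do their values of $\sqrt{\pi_jl_j}$.

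Let $\bar\xi_j$ and $\bar\gamma_j$ be the rounded coefficients. The quantity $\sqrt{\pi_j(\bar\xi_jl_j+\bar\gamma_j)}$ is the Euclidean norm of the vector

$$\Big(\sqrt{\bar\xi_j}\,\sqrt{\pi_jl_j},\ \sqrt{\bar\gamma_j}\,\sqrt{\pi_j}\Big).$$

Since $\bar\xi_j+\bar\gamma_j\le3/2$, its two values differ by at most $\sqrt{72Qt}$. Therefore $[\operatorname{diam}\mathcal S(t)]^2\le72Qt$ in the rounded instance, and $\kappa(\epsilon)\le72Q$. Substituting into (15) completes the proof. $\square$

**Corollary 1.** With probability at least $1-\eta$, the unrounded perturbed instance has a unique optimal vector $\phi^*$, and Algorithm R, run with a suitable $\epsilon$, returns it in time $(L\Lambda/(\sigma\eta))^{O(k)}$.

**Proof.** Choose $\epsilon<e^{-n\Lambda}/(12Q)$ with $\log(1/\epsilon)=O(n\Lambda+\log Q)$. On the event $\mathcal E$, inequality (18) shows that the output $\hat z$ and any optimum $z^*$ satisfy

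$$\big(\sqrt{\hat\pi_j}-\sqrt{\pi_j^*}\big)^2\le12Q\epsilon<e^{-n\Lambda},\quad\forall j\in\tau.$$

A positive $\pi_j$ is at least $e^{-n\Lambda}$, so the two solutions reach the same leaves with positive probability. This set of leaves determines $\phi$. $\square$

### 4.2 Hard Instances

By Impagliazzo et al. (2001), the Exponential Time Hypothesis (ETH) implies that there is a constant $c_0>0$ such that 3-SAT formulas with $h$ variables and clauses in total cannot be decided in time $O(2^{c_0h})$. Randomized ETH implies the same for bounded-error algorithms.

**Proposition 10.** The following statements hold even for instances with $\Lambda=1$.

(a) Unless P = NP, no algorithm finds $\epsilon$-optimal solutions to all instances of width one in time $\mathrm{poly}(L,\log(1/\epsilon))$.

(b) Under ETH, there is a constant $c>0$ such that, for each fixed $k$, no algorithm finds $\epsilon$-optimal solutions to all instances of width at most $k$ in time $\mathrm{poly}(L)\,\epsilon^{-ck}$.

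(c) Under randomized ETH, there is a constant $c>0$ such that, for each fixed $k$, no algorithm finds $2\epsilon$-optimal solutions in the model (16), for all base instances of width at most $k$, in time $\mathrm{poly}(L,\log(1/\epsilon))\,\sigma^{-ck}$ with probability at least $2/3$.

**Proof.** Take vectors $a^1,\dots,a^I,t\in\mathbb Z_+^N$, and ask whether some subset of the $a^i$ sums to $t$. Add zero vectors so that $I$ is a power of two, and put $C=1+\max_i\|a^i\|_1$.

Build a complete binary event tree, with all probabilities fixed at $1/2$, that leads to $I$ decision-points. The $i$-th of these has two cost-free alternatives. *Rejecting* leads to the fixed loss $C$. *Accepting* leads to the loss

$$C+\|a^i\|_1-2\sum_\nu r_{i\nu},\qquad\text{where }0\le r_{i\nu}\le a^i_\nu .$$

Resource $\nu$ is free of charge and has availability $t_\nu$. The width is at most $N$.

If the accepted vectors sum to $a$, then the best allocation has value

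$$C-\frac1I\sum_\nu\big(2\min\{a_\nu,t_\nu\}-a_\nu\big)=C-\frac{\|t\|_1}{I}+\frac{\|a-t\|_1}{I}.$$

Divide the objective by $4C$, so that the losses are at most $1/2$, and put $g=1/(4CI)$. Any solution within $g/2$ of the optimum then minimizes the integer $\|a-t\|_1$, and so answers the question. For $N=1$, the question is Subset Sum. This proves (a).

The standard reduction from 3-SAT to Subset Sum (Cormen et al. (2009), Section 34.5.5) produces $2h$ numbers of $h$ decimal digits, such that no subset sum causes a carry. Cut the digit positions into $N=k$ groups of at most $\lceil h/k\rceil$ positions. This gives an equivalent vector instance with $1/g\le\mathrm{poly}(h)\,10^{h/k}$. Let $\epsilon$ be a power of two in $(g/16,g/8]$. An algorithm as in (b) would decide the formula in time $\mathrm{poly}(h)\,10^{ch}$, which contradicts ETH for $c=c_0/4$.

For (c), use the uniform perturbations described after (16), with $\sigma=\epsilon$. Their bits can be drawn as needed, and they change every objective value by at most $\sigma$. A $2\epsilon$-optimal solution of the perturbed instance is therefore within $4\epsilon\le g/2$ of the base optimum. Stopping the algorithm at its stated time bound gives the same contradiction with randomized ETH. $\square$

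## 5 Summary and Conclusions

We have strengthened the convergence theory of Problem DTO from convergence in the limit to an explicit bound on bit operations, with exactly feasible iterates and certified gaps. The bound requires rational data and a bounded feasible region, but no convexity or constraint qualification. For fixed resource width and randomly perturbed losses, the effort is, with high probability, polynomial in the input length, the logit bound, the inverse noise level, and the number of correct digits.

These results are theoretical. The constants in Procedure DP are large, and we have not compared Algorithm R with branch-and-bound numerically. The noise in (16) is measured against the largest loss, and Proposition 9 bounds the running time with high probability rather than in expectation. It would be of interest to obtain an expected polynomial bound, to treat purely relative perturbations of the data, and to use the reduction scheme of Section 2.5 within existing branch-and-bound codes.
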